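# A square-root convergence threshold of the modulus-based matrix splitting iteration method for nonlinear complementarity problems of $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an explicit threshold for the parameter matrix above which the modulus-based matrix splitting iteration method converges globally and linearly. The result concerns nonlinear complementarity problems of $H_+$-matrices with a slope-bounded nonlinearity and a splitting that satisfies a weighted dominance condition. It contains Zheng's theorems for $H$-splittings and goes beyond the comparison-matrix criterion behind them. We then study classes of problems with constant diagonals, prescribed column sums and a scalar parameter. Without over-relaxation, the threshold is optimal for the class if the nonlinearity vanishes or the implicit part of the splitting is diagonal. If the implicit part keeps the diagonal of the system matrix, an explicit parameter minimizes the asymptotic worst-case iteration count up to an absolute constant, for every slope bound.

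**Keywords** Nonlinear complementarity problem · Modulus-based method · $H_+$-matrix · Convergence domain · Convergence factor

**Mathematics Subject Classification** 65F10 · 90C33

## 1 Introduction

Given $A\in\mathbf R^{n\times n}$, $q\in\mathbf R^n$ and a mapping $\varphi$, we study the nonlinear complementarity problem of finding $z\in\mathbf R^n$ with

$$f(z)=Az+q+\varphi(z)\ge0,\qquad z\ge0,\qquad z^Tf(z)=0.\tag{1}$$

The case $\varphi=0$ is the linear complementarity problem; see [1] for its theory and applications.

Bai [2] introduced the modulus-based matrix splitting iteration method for the linear problem, and [3] is a recent survey. The method uses a splitting $A=M-N$ and a positive diagonal matrix $\Omega$. It was extended to (1) by Xia and Li [4] and by Huang and Ma [5]. The usual assumption in the $H_+$-matrix theory is that $\varphi$ is differentiable and

$$\varphi(z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))^T,\qquad 0\le\varphi_j'\le\psi_j.\tag{2}$$

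Let $\Psi=\operatorname{diag}(\psi_j)$. Zheng [6, Theorems 3.1 and 3.2] proved convergence under (2) for an $H$-splitting of an $H_+$-matrix if $\Omega\ge D_M+\Psi$, or $\Omega\ge D_A+\Psi$, or

$$\big[\tfrac12(|A|-\langle M\rangle+|N|)+\Psi\big]d<\Omega d\le(D_A+\min_j\psi_jI)d,\tag{3}$$

where $d>0$ and $(\langle M\rangle-|N|)d>0$. Further analysis is given in [7, 8], and two-step and multisplitting variants are treated in [9, 10]. As far as we know, the explicit $H_+$-matrix conditions in this literature come from entrywise bounds on a single step. The bound used in [6] leads to the *comparison criterion*:

$$\Omega+\langle M\rangle-|N-S|-|\Omega-A-S|\ \text{ is an $M$-matrix for every diagonal $S$ with } 0\le S\le\Psi.\tag{4}$$

For $\Psi=0$ and $M$ with positive diagonal, this is also the condition of the recent result [11, Theorem 4.4].

In this paper we estimate the whole error history of each component instead of a single step. This separates the entries treated implicitly from those treated explicitly. For instance, let the splitting be $H$-compatible with $D_M=D_A$. Let $\mu_j$ and $\nu_j$ be the weighted off-diagonal column sums of $|M|$ and $|N|$, with weights such that $a_{jj}>\mu_j+\nu_j$. Criterion (4) requires $\omega_j>\psi_j+\nu_j+\mu_j$ for some such weights. We show that it suffices to have

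$$\omega_j>\frac12\Big[\psi_j+\sqrt{(a_{jj}+\psi_j+\nu_j)^2-\mu_j^2}-\sqrt{(a_{jj}-\nu_j)^2-\mu_j^2}\Big].$$

The right-hand side tends to zero with $\nu_j$ and $\psi_j$, uniformly in $\mu_j$. Theorem 3.1 gives the result for general splittings, and it allows $\varphi$ to be nonsmooth and to have a Lipschitz coupling term. Theorem 3.2 bounds the convergence factor on a subdomain. Theorems 3.3 and 3.4 give the optimality statements described in the abstract.

Some special cases and tools are known. For $M=A$ and $\varphi=0$ the method is a Peaceman–Rachford iteration. Its convergence for every $\Omega$ then follows from [12] and the diagonal stability of $H_+$-matrices, and its square-root acceleration for symmetric positive definite $A$ is classical [13]. Our proof uses the small-gain idea of Zames [14], with exponentially weighted sums as in [15]. Our nonlinear counterexample borrows from Seiler and Carrasco [16] the idea of interpolating a nonlinearity through sampled sinusoids.

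Section 2 contains notation and lemmas. The theorems are proved in Sect. 3 and illustrated in Sect. 4. Section 5 concludes the paper.

## 2 Preliminaries

Inequalities and absolute values of matrices and vectors are entrywise. We write $e$ for the vector of ones, $x_+=\max\{x,0\}$, and $D_A$ for the diagonal part of $A$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.

A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a nonsingular $Z$-matrix with nonnegative inverse. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. A splitting $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is an $M$-matrix, and it is $H$-compatible if $\langle M\rangle-|N|=\langle A\rangle$.

**Lemma 1** [17] *For a $Z$-matrix $K$ the following are equivalent: $K$ is an $M$-matrix; $Kd>0$ for some $d>0$; $K^Tw>0$ for some $w>0$.*

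For $0\le\mu<l\le r$ define

$$\Theta(l,r,\mu)=\frac12\Big(r+l+\sqrt{r^2-\mu^2}-\sqrt{l^2-\mu^2}\Big),$$

$$c=\frac{r+l}2,\qquad\gamma=\frac{r-l}2,\qquad b_\pm=\frac12\Big(\sqrt{r^2-\mu^2}\pm\sqrt{l^2-\mu^2}\Big).$$

Then $b_+b_-=c\gamma$ and $b_+^2+b_-^2=c^2+\gamma^2-\mu^2$. The two numbers $b_\pm^2-\gamma^2$ therefore have product $\mu^2\gamma^2$ and sum $lr-\mu^2>0$, so both are nonnegative. It follows that

$$\Theta=c+b_-,\qquad b_+b_-=c\gamma,\qquad 0\le b_-<b_+\le\sqrt{c^2-\mu^2},\tag{5}$$

and, by comparing coefficients of $y$,

$$c^2y^2+b_-^2(1-y^2)-(\mu y+\gamma)^2=\Big(y\sqrt{b_+^2-\gamma^2}-\sqrt{b_-^2-\gamma^2}\Big)^2.\tag{6}$$

**Lemma 2** *Let $\sigma>c$ and $b=\sigma-c$. For vectors $X,P$ in a Euclidean space put $Y=(X+P)/2$ and*

$$\Phi(X,P)=\|bX+(c-b)Y\|-\mu\|Y\|.$$

*For $0<t\le1$ let $\Gamma(t)$ be the minimum of $\Phi$ over $\|P\|\le1$, $t\le\|X\|\le1$ and all dimensions.*

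1. *If $\sigma>\Theta$, then $\Gamma(t)>\gamma$ for all $t$ sufficiently close to $1$.*
2. *If $\sigma\ge c+\sqrt{c^2-\mu^2}$, then $t_0=1-2(l-\mu)/(\sigma-\mu)$ lies in $[0,1)$, and $\Gamma(t)>\gamma$ for $t>t_0$.*
3. *If $\sigma<\Theta$, then $c^2y^2+b^2(1-y^2)<(\mu y+\gamma)^2$ for some $y\in[0,1)$.*

*Proof* Two vectors lie in a plane, so the minimum exists by compactness. Note that $\Phi$ is Lipschitz in $X$ with constant $(\sigma+\mu)/2\le\sigma$. Write $x=\|X\|$, $y=\|Y\|$ and $Q=bX+(c-b)Y$. Since $P=2Y-X$,

$$\|Q\|^2=b^2x^2+(c^2-b^2)y^2+\tfrac12b(c-b)(x^2-\|P\|^2).\tag{7}$$

(1) We have $\Gamma(t)\ge\Gamma(1)-\sigma(1-t)$, so it suffices to prove $\Phi>\gamma$ when $x=1$. In that case $y\le1$. If $b\ge c$, then

$$\Phi\ge b-(b-c+\mu)y\ge c-\mu>\gamma.$$

If $b_-<b<c$, then (7) gives $\|Q\|^2\ge c^2y^2+b^2(1-y^2)$. This exceeds $(\mu y+\gamma)^2$, by (6) if $y<1$ and by $c>\mu+\gamma$ if $y=1$.

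(2) We have $\sigma-\mu\ge2(c-\mu)\ge2(l-\mu)>0$, so $t_0\in[0,1)$. Let $x>t_0$ and $y_0=(1+x)/2$, so that $y\le y_0$. Put

$$\eta=bx+(c-b-\mu)y_0=c-\mu-\tfrac12(\sigma-\mu)(1-x)>\gamma.$$

If $b\ge c$, the triangle inequality gives $\Phi\ge\eta$. If $b<c$, we use (7), $\|P\|\le1$ and $c^2-b^2\le\mu^2$ to get

$$\begin{aligned}\|Q\|^2&\ge\big(bx+(c-b)y_0\big)^2-(c^2-b^2)(y_0^2-y^2)\\&\ge(\eta+\mu y_0)^2-\mu^2(y_0^2-y^2)\ \ge\ (\eta+\mu y)^2.\end{aligned}$$

Again $\Phi\ge\eta>\gamma$.

(3) Take the zero $y\in[0,1)$ of the right-hand side of (6), and use $0<b<b_-$. □

For $\tau\in(0,1)$ and an integer $T\ge0$ we use the Euclidean norm

$$\|X\|=\Big(\sum_{k=0}^T\tau^{-2k}(X^{(k)})^2\Big)^{1/2}\tag{8}$$

on real sequences truncated at $k=T$.

**Lemma 3** *Let $0<\theta\le1$, $\tau^2>1-\theta$ and $t=\sqrt{1-(1-\tau^2)/\theta}$. Let $\phi$ be continuous and piecewise linear with $\phi(0)=0$ and slopes in $[\theta,1]$. For a real sequence $\epsilon^{(k)}$ put*

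$$g^{(k)}=\phi(\epsilon^{(k)}),\qquad X^{(k)}=g^{(k)}+\epsilon^{(k+1)}-\epsilon^{(k)}.$$

*Then $\|X\|\ge t\|g\|-|\epsilon^{(0)}|$.*

*Proof* Let $G(s)=2\int_0^s\phi$ and $G_k=G(\epsilon^{(k)})$. Then $0\le G(s)\le s^2$ and $\phi(s)^2=2\int_0^s\phi\phi'\ge\theta G(s)$. Since $\phi'\le1$,

$$G_{k+1}-G_k\le2g^{(k)}(\epsilon^{(k+1)}-\epsilon^{(k)})+(\epsilon^{(k+1)}-\epsilon^{(k)})^2=(X^{(k)})^2-(g^{(k)})^2.$$

Hence $(X^{(k)})^2\ge t^2(g^{(k)})^2+G_{k+1}-\tau^2G_k$. Multiply by $\tau^{-2k}$ and sum. The $G$-terms telescope, which gives $\|X\|^2\ge t^2\|g\|^2-(\epsilon^{(0)})^2$. □

## 3 Improved convergence theorems

Let $A=M-N$, let $\Omega=\operatorname{diag}(\omega_j)$ with all $\omega_j>0$, and let $h>0$.

**Method 1** [4, 5] *Starting from $x^{(0)}\in\mathbf R^n$, for $k=0,1,\dots$ set $z^{(k)}=(|x^{(k)}|+x^{(k)})/h$ and solve*

$$(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-A)|x^{(k)}|-h\big[q+\varphi(z^{(k)})\big].$$

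With $\delta^{(k)}=(x^{(k+1)}-x^{(k)})/2$, one step can be written as

$$(\Omega+M)\delta^{(k)}+\Omega\min\{x^{(k)},0\}+\tfrac h2f(z^{(k)})=0.\tag{9}$$

Fix a diagonal matrix $\Psi=\operatorname{diag}(\psi_j)\ge0$ and a matrix $\Lambda\ge0$. We assume that for all $z,z'\ge0$ there is a diagonal matrix $S=S(z,z')$ with

$$0\le S\le\Psi,\qquad|\varphi(z)-\varphi(z')-S(z-z')|\le\Lambda|z-z'|.\tag{10}$$

By the mean value theorem, (2) implies (10) with $\Lambda=0$.

For $i\ne j$ let $p_{ij}=\frac12(|a_{ij}|+|m_{ij}|-|n_{ij}|)\ge0$. For an $H$-compatible splitting, $p_{ij}=|m_{ij}|$. Choose a vector $w>0$ and numbers $\mu_j,\nu_j$ with

$$\mu_jw_j\ge\sum_{i\ne j}w_ip_{ij},\qquad\nu_jw_j\ge\sum_{i\ne j}w_i|n_{ij}|+\sum_iw_i\Lambda_{ij},\tag{11}$$

and put

$$l_j=\min\{a_{jj},m_{jj}\}-\nu_j,\qquad r_j=a_{jj}+\psi_j+\nu_j,\qquad c_j=\frac{r_j+l_j}2,\qquad\gamma_j=\frac{r_j-l_j}2.$$

**Lemma 4** *Let (10) and (11) hold, and let $l_j>\mu_j$ for all $j$. Then $A$ is an $H_+$-matrix, $\Omega+M$ is nonsingular, and (1) has a unique solution $z^*$.*

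*Proof* Both $|a_{ij}|$ and $|m_{ij}|$ are at most $p_{ij}+|n_{ij}|$. Hence $\langle A\rangle^Tw>0$ and $\langle\Omega+M\rangle^Tw>0$, and both matrices have positive diagonals. This gives the first two claims.

Take $s>0$ with $s(a_{jj}+\psi_j)\le1$ for all $j$. The solutions of (1) are the fixed points of $z\mapsto(z-sf(z))_+$ on $\mathbf R^n_+$. By (10) and (11), this map has Lipschitz constant at most $1-s\min_j(a_{jj}-\mu_j-\nu_j)<1$ in the norm $w^T|z|$. □

**Theorem 3.1** *Let (10) and (11) hold. Suppose that*

$$l_j>\mu_j\quad\text{and}\quad\omega_j+m_{jj}>\Theta(l_j,r_j,\mu_j),\qquad j=1,\dots,n.\tag{12}$$

*Then there is $\tau\in(0,1)$ such that, for every $x^{(0)}\in\mathbf R^n$, Method 1 satisfies $z^{(k)}-z^*=O(\tau^k)$, where $z^*$ is the unique solution of (1).*

*Proof* Let $x^*=\frac h2(z^*-\Omega^{-1}f(z^*))$. By complementarity, $x^*_+=\frac h2z^*$ and $\Omega\min\{x^*,0\}+\frac h2f(z^*)=0$. Define

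$$u^{(k)}=x^{(k)}_+-x^*_+=\tfrac h2(z^{(k)}-z^*),\qquad v^{(k)}=\min\{x^{(k)},0\}-\min\{x^*,0\}.$$

Then $u^{(k)}+v^{(k)}=x^{(k)}-x^*$ and $u_j^{(k)}v_j^{(k)}\ge0$. From now on we omit $k$ and regard $u_j,v_j,\delta_j$ as real sequences. Put $Y_j=\delta_j+u_j$ and $\sigma_j=\omega_j+m_{jj}$. By (9) and (10),

$$R_i:=\sigma_i\delta_i+(a_{ii}+s_i)u_i+\omega_iv_i=-\sum_{j\ne i}(m_{ij}Y_j-n_{ij}u_j)+\rho_i,\tag{13}$$

where, at every step, $0\le s_i\le\psi_i$ and $|\rho_i|\le\sum_j\Lambda_{ij}|u_j|$.

*Step 1: auxiliary sequences.* By (5) and (12), $b_j=\sigma_j-c_j$ is positive. Let $\theta_j=\min\{1,\omega_j/b_j\}$ and

$$g_j=u_j+\theta_jv_j,\qquad P_j=u_j-\theta_jv_j,\qquad X_j=g_j+2\delta_j.$$

Then $Y_j=(X_j+P_j)/2$. Let $\Phi_j,\Gamma_j$ be the functions of Lemma 2 for $l_j,r_j,\mu_j,\sigma_j$. By Lemma 2(1) we can fix $\tau\in(0,1)$ so close to $1$ that, for all $j$,

$$\tau^2>1-\theta_j,\qquad\Gamma_j(t_j)>\gamma_j,\qquad\text{where }t_j=\sqrt{1-(1-\tau^2)/\theta_j}.\tag{14}$$

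Use the norm (8) with an arbitrary $T$, and put $E_j=\max\{\|X_j\|,\|g_j\|\}$. Since $|g_j|=|u_j|+\theta_j|v_j|$ and $2\delta_j=X_j-g_j$,

$$\|u_j\|\le E_j,\qquad\|P_j\|\le E_j,\qquad\|\delta_j\|\le E_j.\tag{15}$$

*Step 2: the left-hand side of (13).* Direct substitution gives

$$R_j=b_jX_j+(c_j-b_j)Y_j+(a_{jj}+s_j-c_j)u_j+(\omega_j-b_j\theta_j)v_j.$$

The interval $[\min\{a_{jj},m_{jj}\},\,a_{jj}+\psi_j]$ has midpoint $c_j$ and radius $\gamma_j-\nu_j$. Thus $|a_{jj}+s_j-c_j|\le\gamma_j-\nu_j$. If $\theta_j<1$, the coefficient of $v_j$ is zero. If $\theta_j=1$, it equals $c_j-m_{jj}$ and lies in $[0,\gamma_j-\nu_j]$. In both cases the sum of the last two terms has modulus at most $(\gamma_j-\nu_j)|g_j|$. Therefore

$$\|R_j\|\ge\|b_jX_j+(c_j-b_j)Y_j\|-(\gamma_j-\nu_j)E_j.\tag{16}$$

*Step 3: the right-hand side of (13).* We claim that

$$\|m_{ij}Y_j-n_{ij}u_j\|\le p_{ij}\|Y_j\|+|n_{ij}|E_j.\tag{17}$$

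If $m_{ij}n_{ij}\le0$, then $p_{ij}=|m_{ij}|$, and (17) follows from (15). Otherwise let $\kappa$ be whichever of $m_{ij},n_{ij}$ has the smaller modulus. Then

$$m_{ij}Y_j-n_{ij}u_j=(m_{ij}-\kappa)Y_j+\kappa\delta_j-(n_{ij}-\kappa)u_j.$$

Here $|m_{ij}-\kappa|=p_{ij}$ and $|\kappa|+|n_{ij}-\kappa|=|n_{ij}|$, so (17) again follows from (15).

By (11), (13), (15) and (17), we have $\sum_iw_i\|R_i\|\le\sum_jw_j(\mu_j\|Y_j\|+\nu_jE_j)$. Together with (16), this yields

$$\sum_jw_j\big[\Phi_j(X_j,P_j)-\gamma_jE_j\big]\le0.\tag{18}$$

*Step 4: a bound independent of $T$.* The value $g_j^{(k)}$ is a fixed continuous piecewise linear function of $x_j^{(k)}-x_j^*$, which vanishes at zero and has slopes $\theta_j$ and $1$. Put $C_j=|x_j^{(0)}-x_j^*|$. Lemma 3 and $t_j\le1$ give

$$t_jE_j-C_j\le\|X_j\|\le E_j.$$

So there is $X_j'$ with $\|X_j'-X_j\|\le C_j$ and $t_jE_j\le\|X_j'\|\le E_j$. The function $\Phi_j$ is positively homogeneous and $\sigma_j$-Lipschitz in its first argument. With (15), this gives

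$$\Phi_j(X_j,P_j)\ge\Gamma_j(t_j)E_j-\sigma_jC_j.$$

Inserting this in (18), we obtain

$$\sum_jw_j\big[\Gamma_j(t_j)-\gamma_j\big]E_j\le\sum_jw_j\sigma_jC_j.$$

By (14), every $E_j$ is bounded independently of $T$. Since $|u_j^{(T)}|\le\tau^TE_j$, the theorem follows. □

The next corollary shows that the conditions recalled in Sect. 1 are special cases of (12).

**Corollary 1** *Let (2) hold and let $A$ be an $H_+$-matrix. Suppose that one of the following holds:*

(I) *$A=M-N$ is an $H$-splitting, and $\Omega\ge D_M+\Psi$, or $\Omega\ge D_A+\Psi$, or the left inequality of (3) holds;*

(II) *$M$ has a positive diagonal and (4) holds.*

*Then $w,\mu_j,\nu_j$ can be chosen to satisfy (11) with $\Lambda=0$ and*

$$l_j>\mu_j,\qquad\omega_j+m_{jj}>r_j+\mu_j\ge\Theta(l_j,r_j,\mu_j)+\tfrac12\mu_j.\tag{19}$$

*Proof* Define the $Z$-matrix $K$ by

$$k_{jj}=\min\{a_{jj},\,m_{jj},\,\omega_j+n_{jj}-\psi_j\},\qquad k_{ij}=-\tfrac12(|a_{ij}|+|m_{ij}|+|n_{ij}|)\quad(i\ne j).$$

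With equality in (11), the two strict inequalities in (19) say exactly that $K^Tw>0$. The last inequality in (19) follows from $\sqrt{r^2-\mu^2}\le r$ and $\sqrt{l^2-\mu^2}\ge l-\mu$. By Lemma 1, it remains to show that $K$ is an $M$-matrix.

**Case (I)** Take $d>0$ with $(\langle M\rangle-|N|)d>0$, using the vector in (3) when that condition is assumed. Then $|m_{ii}|>|n_{ii}|$, and $a_{ii}>0$ forces $m_{ii}>0$. Since $|k_{ij}|\le|m_{ij}|+|n_{ij}|$,

$$\sum_{j\ne i}|k_{ij}|d_j<(m_{ii}-|n_{ii}|)d_i\le\min\{a_{ii},m_{ii}\}d_i.$$

Each of the first two conditions on $\Omega$ gives $\omega_i+n_{ii}-\psi_i\ge m_{ii}-|n_{ii}|$. The third gives

$$\sum_{j\ne i}|k_{ij}|d_j<\big(\omega_i+\min\{n_{ii},0\}-\psi_i\big)d_i.$$

In all three cases $Kd>0$.

**Case (II)** The matrix in (4) has off-diagonal entries $2k_{ij}$. By the identity $|x|+|y|=\max\{|x+y|,|x-y|\}$, its diagonal entries are

$$2\min\{m_{jj},\,\omega_j,\,a_{jj}+s_j,\,\omega_j+n_{jj}-s_j\}.$$

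For a suitable choice of $s_j\in\{0,\psi_j\}$ these are at most $2k_{jj}$. Thus $2K$ dominates an $M$-matrix, and Lemma 1 applies. □

*Remark 1* Let $\Lambda=0$ and let $A,M$ have positive diagonals. The first condition in (12) can then be met exactly when $\langle A\rangle+\langle M\rangle-|N|$ is an $M$-matrix. This holds for every $H$-splitting of an $H_+$-matrix [6, Lemma 5]. Criteria that use the actual inverse $(\Omega+M)^{-1}$, such as [11, Theorem 4.1], can exploit further sign information, and we do not claim that (12) contains them.

There is also a simpler bound on $\Omega$ in which $\mu_j$ does not appear.

**Corollary 2** *Let (10) and (11) hold, let $D_M=D_A$, and let $a_{jj}>\mu_j+\nu_j$ for all $j$. The conclusion of Theorem 3.1 holds if*

$$\omega_j>\frac{\psi_j}2+\sqrt{\Big(a_{jj}+\frac{\psi_j}2\Big)\Big(\nu_j+\frac{\psi_j}2\Big)},\qquad j=1,\dots,n.\tag{20}$$

*Proof* Here $c_j=a_{jj}+\psi_j/2$ and $\gamma_j=\nu_j+\psi_j/2$. By (5), $\Theta(l_j,r_j,\mu_j)\le c_j+\sqrt{c_j\gamma_j}$. □

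Next we bound the convergence factor.

**Theorem 3.2** *Let (10) and (11) hold. Suppose that, for all $j$,*

$$l_j>\mu_j,\qquad m_{jj}\le a_{jj}+\frac{\psi_j}2,\qquad\omega_j+m_{jj}\ge c_j+\sqrt{c_j^2-\mu_j^2}.$$

*Then, for every $x^{(0)}$,*

$$\limsup_{k\to\infty}\|z^{(k)}-z^*\|_\infty^{1/k}\le\max_j\Big(1-\frac{2(l_j-\mu_j)}{\omega_j+m_{jj}-\mu_j}\Big).$$

*Proof* Condition (12) holds by (5). The assumption on $m_{jj}$ gives $m_{jj}\le c_j$. Hence $\theta_j=1$ and $t_j=\tau$ in the proof of Theorem 3.1. By Lemma 2(2), (14) holds for every $\tau<1$ that exceeds the stated maximum. □

We now turn to optimality. Fix $\mu,\nu,\psi\ge0$ and $m\ge a>\mu+\nu$. Let $\mathcal C$ be the class of all problems (1), of any order, together with an $H$-compatible splitting, such that:

- $D_A=aI$ and $D_M=mI$;
- the off-diagonal column sums of $|M|$ and $|N|$ are at most $\mu$ and $\nu$, respectively;
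- (2) holds with $\psi_j=\psi$.

Take $\Omega=\omega I$ with $\omega>0$. By Theorem 3.1 with $w=e$, Method 1 converges on all of $\mathcal C$ if

$$\omega>\omega_*:=\Theta(a-\nu,\,a+\psi+\nu,\,\mu)-m.$$

**Theorem 3.3** *In each of the following cases, there are a member of $\mathcal C$ and an initial vector for which $z^{(k)}$ does not converge to $z^*$:*

(I) *$\omega+m\le a+\psi+\nu$;*

(II) *$\omega+m<\Theta(a-\nu,a+\nu,\mu)$;*

(III) *$m=a$ and $\psi\ge400\,(a-\mu+\omega^2/a)$.*

*In particular, if $\mu=0$ or $\psi=0$, convergence on $\mathcal C$ fails for every $\omega\in(0,\omega_*)$.*

*Proof* By (9), any sequence of positive vectors satisfying

$$(\omega I+M)(z^{(k+1)}-z^{(k)})+2f(z^{(k)})=0\tag{21}$$

is generated by Method 1, with $x^{(k)}=\frac h2z^{(k)}$. Put $\sigma=\omega+m>a$ and $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

**Case (I)** Choose $s\in[0,\psi]$ and $\nu'\in[0,\nu]$ with $a+s+\nu'=\sigma$. Take $M=mI$, $A=aI+\nu'J$, $\varphi(z)=sz$ and $q=-2\sigma e$. Then $z^{(k)}=(2+(-1)^k)e$ satisfies (21).

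**Case (II)** Let $b=\sigma-a$. By Lemma 2(3), there is $\chi\in(0,\pi/2]$ such that

$$\zeta=\frac{a\cos\chi+\mathrm ib\sin\chi}{\mu\cos\chi+\nu}$$

has modulus less than $1$. Choose an even $p$ with $\cos(\pi/p)>|\zeta|$. Then $\zeta$ and $\mathrm e^{\mathrm i\chi}\zeta$ are convex combinations of the $p$th roots of unity.

Let $Z$ be the cyclic shift of order $p$. Let $\eta$ be its eigenvector for $\mathrm e^{2\pi\mathrm i/p}$ with $\eta_1=1$, so that all its entries have modulus one. The matrices $-Z^{p/2},Z,Z^2,\dots,Z^{p-1}$ have zero diagonals, and they act on $\eta$ by all the $p$th roots of unity. Taking convex combinations, we obtain real matrices $Z_1,Z_2$ with zero diagonals and absolute column sums at most $1$ such that

$$Z_1\eta=\zeta\eta,\qquad Z_2\eta=\mathrm e^{\mathrm i\chi}\zeta\eta.$$

Take $\varphi=0$ and

$$M=mI-\mu Z_1\otimes I,\qquad N=(m-a)I+\nu I\otimes Z_2,\qquad q=-2Ae.$$

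The two Kronecker products have disjoint supports, so this is a member of $\mathcal C$, with $z^*=2e$. For $\xi=\eta\otimes\eta$ and $\lambda=\mathrm e^{2\mathrm i\chi}$,

$$\big[(\lambda-1)(\omega I+M)+2A\big]\xi=2\mathrm e^{\mathrm i\chi}\big[a\cos\chi+\mathrm ib\sin\chi-(\mu\cos\chi+\nu)\zeta\big]\xi=0.$$

Hence $z^{(k)}=2e+\operatorname{Re}(\lambda^k\xi)$ satisfies (21). Its first error component is $\cos2k\chi$, which does not tend to zero.

**Case (III)** Scaling $A,M,\Omega,q,\varphi$ by a common factor, we may assume $a=1$. By Case (I) we may assume $\psi<\omega$. The hypothesis then gives $0<\psi<\omega<1/400$ and $1-\mu<1/400$. We construct an orbit of period three.

Call a nonzero complex number *good* if its argument lies in $(2\pi/9,5\pi/18)$ modulo $\pi/3$. Define $\xi_1=1$ and, recursively,

$$\kappa_j=\begin{cases}\frac\psi6\,\mathrm e^{-2\pi\mathrm i/9}&\text{if $\xi_j$ is good},\\0&\text{otherwise},\end{cases}\qquad F_j=1+\mathrm i\sqrt3\,\omega+2\mathrm e^{-\pi\mathrm i/3}\kappa_j,$$

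$$\xi_2=2F_1\xi_1/\mu,\qquad\xi_{j+1}=F_j\xi_j/\mu\quad(j\ge2).$$

We first show that $\xi_j\to0$. For all $j$ we have $0.99\le\operatorname{Re}F_j\le1$ and $1.39\,\omega\le\operatorname{Im}F_j\le\sqrt3\,\omega$. Hence

$$\omega\le\arg F_j\le2\omega,\qquad|F_j|^2\le1+3\omega^2.$$

If $\xi_j$ is good, then $\operatorname{Re}F_j=1-\frac\psi3\sin\frac\pi{18}\le1-0.057\psi$, and so $|F_j|^2\le1+3\omega^2-\psi/9$.

The argument of $\xi_j$ increases in steps of size between $\omega$ and $2\omega$. Each passage from one multiple of $\pi/3$ to the next contains at most $\pi/(3\omega)+1$ terms. At least $\pi/(36\omega)-1$ of them are good. The proportion of good terms in each passage therefore exceeds $1/13$, because $\omega<1/400$. Since $-2\log\mu\le3(1-\mu)$,

$$\limsup_{j\to\infty}\frac1j\log|\xi_j|^2\le3\omega^2+3(1-\mu)-\frac\psi{117}\le\frac{3\psi}{400}-\frac\psi{117}<0.$$

Next we define the matrix. The numbers $\xi_1,\xi_2$ are linearly independent over $\mathbf R$. For a sufficiently large $n\ge3$, we can therefore write

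$$F_n\xi_n=b_{n1}\xi_1+b_{n2}\xi_2$$

with real $b_{n1},b_{n2}$ of modulus at most $\mu/2$. Complete these to an $n\times n$ matrix $B$ by setting $b_{12}=\mu/2$, $b_{j,j+1}=\mu$ for $2\le j<n$, and all other entries to zero. Then $B$ has zero diagonal and absolute column sums at most $\mu$. Moreover, $(B\xi)_j=F_j\xi_j$ for $\xi=(\xi_1,\dots,\xi_n)^T$.

Take $M=A=I-B$ and $\lambda=\mathrm e^{2\pi\mathrm i/3}$. Since $\lambda+1=\mathrm e^{\pi\mathrm i/3}$ and $\lambda-1=\mathrm i\sqrt3(\lambda+1)$,

$$(\lambda-1)(\omega I+A)\xi+2\big(A+\operatorname{diag}(\kappa_j)\big)\xi=0.\tag{22}$$

Choose $z_0>\|\xi\|_\infty$, and put $q=-z_0Ae$ and $z^{(k)}=z_0e+\operatorname{Re}(\lambda^k\xi)$. By (22), this nonconstant periodic sequence satisfies (21) provided that

$$\varphi_j(z_j^{(k)})=\operatorname{Re}(\lambda^k\kappa_j\xi_j),\qquad k=0,1,2.\tag{23}$$

It remains to find such functions $\varphi_j$. If $\kappa_j=0$, take $\varphi_j=0$. Otherwise, since $\lambda^{k+1}-\lambda^{k-1}=\mathrm i\sqrt3\lambda^k$, the three divided differences of the data (23) are

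$$\frac{\operatorname{Im}(\lambda^k\kappa_j\xi_j)}{\operatorname{Im}(\lambda^k\xi_j)},\qquad k=0,1,2.$$

We have $0<\arg(\psi-\kappa_j)\le\arcsin\frac16<\pi/18$. As $\xi_j$ is good, the numbers $\xi_j$, $\kappa_j\xi_j$ and $(\psi-\kappa_j)\xi_j$ lie in one open sector bounded by consecutive multiples of $\pi/3$. Each function $\operatorname{Im}(\lambda^k\,\cdot\,)$ has a constant nonzero sign on this sector. Thus the three nodes are distinct, and all divided differences lie in $(0,\psi)$.

Choose a continuous function with values in $(0,\psi)$ whose means on the two intervals between the nodes equal the corresponding divided differences. A suitable antiderivative $\varphi_j$ satisfies both (2) and (23).

Finally, the last assertion of the theorem follows from (I) if $\mu=0$ and from (II) if $\psi=0$. □

*Remark 2* For every $\psi$, the bound (20) is optimal up to a constant among bounds independent of $\mu$. Indeed, let $m=a$ and suppose that one $\omega$ gives convergence on $\mathcal C$ for all $\mu<a-\nu$. Letting $\mu\uparrow a-\nu$ in Theorem 3.3 gives

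$$\psi<\omega,\qquad a\nu\le\omega^2,\qquad a\psi\le400(a\nu+\omega^2)\le800\,\omega^2.$$

The right-hand side of (20) is then less than $29\,\omega$. In particular, a term of order $\sqrt{a\psi}$ is unavoidable in such a bound, even when $N=0$.

Let $\varrho(\omega)$ be the supremum of $\limsup_k\|z^{(k)}-z^*\|_\infty^{1/k}$ over $\mathcal C$ and over all initial vectors. When $\varrho(\omega)<1$, we measure the asymptotic worst-case iteration count by $1/(1-\varrho(\omega))$.

**Theorem 3.4** *Let $m=a$, and put*

$$\varepsilon=a-\mu-\nu,\qquad\omega_0=\frac\psi2+\sqrt{\Big(a+\frac\psi2\Big)^2-\mu^2},\qquad W=\sqrt{(a+\psi)(a-\mu+\psi)}.$$

*Then, for all $\omega>0$,*

$$\varrho(\omega)\ge1-\frac{2\varepsilon}{\omega+a-\mu},\quad\text{with equality if }\omega\ge\omega_0.\tag{24}$$

*Moreover,*

$$\frac{2\varepsilon}{3W}\le1-\varrho(\omega_0)\le\sup_{\omega>0}\big(1-\varrho(\omega)\big)\le\frac{170\,\varepsilon}W.\tag{25}$$

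*Proof* For $0\le\mu'\le\mu$ and $0\le\nu'\le\nu$, consider the problem of order four with

$$M=aI-\mu'J\otimes I,\qquad N=\nu'I\otimes J,\qquad\varphi=0,\qquad q=-2Ae.$$

The sequence $z^{(k)}=(2+\lambda^k)e$ satisfies (21) for

$$\lambda=1-\frac{2(a-\mu'-\nu')}{\omega+a-\mu'}\in(-1,1).$$

The choice $(\mu',\nu')=(\mu,\nu)$ proves the inequality in (24). Equality for $\omega\ge\omega_0$ follows from Theorem 3.2. The choice $(\mu',\nu')=(0,0)$ gives

$$1-\varrho(\omega)\le2\omega/a.\tag{26}$$

Put $d=a-\mu=\varepsilon+\nu$. We have $\omega_0\le W/2+\sqrt2\,W$ and $d\le W$. So (24) gives the first inequality in (25).

For the last inequality we may assume $\varrho(\omega)<1$. Set $V=2\varepsilon/(1-\varrho(\omega))$. By (24) and (26), $V\ge\omega$ and $V\ge a\varepsilon/\omega$, so $V^2\ge a\varepsilon$.

None of the cases of Theorem 3.3 can occur. Using (5) with $c=a$ and $\gamma=\nu$ for Case (II), we get

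$$\psi<\omega,\qquad\omega\ge\frac{a\nu}{\sqrt{a^2-\mu^2}}\ge\frac{a\nu}{\sqrt{2ad}},\qquad a\psi<400(ad+\omega^2).$$

One of $\varepsilon,\nu$ is at least $d/2$, and in either case $ad\le8V^2$. Hence $a\psi\le3600V^2$, and

$$W^2\le ad+2a\psi+\psi^2\le7209V^2<(85V)^2.$$

This proves (25). □

*Remark 3* To hold on all of $\mathcal C$ with $m=a$, the conditions of [6] and criterion (4) require $\omega>\mu+\nu+\psi$. This is seen from the matrix $K$ of Corollary 1 for the problem of order four above. By (24), every such $\omega$ has $1-\varrho(\omega)<2\varepsilon/(a+\psi)$. The value $1-\varrho(\omega_0)$ is at least

$$\frac13\sqrt{\frac{a+\psi}{a-\mu+\psi}}$$

times as large. This ratio is unbounded as $(a-\mu+\psi)/a\to0$.

## 4 Numerical examples

The numbers in this section are evaluations of the proved bounds, not results of computer experiments. We take $\Omega=\omega I$.

*Example 1* Let $A$ be the five-point difference matrix on a $p\times p$ grid, as in [6], with diagonal entries $4$. We allow its nonzero off-diagonal entries to be $\pm1$ with arbitrary signs, so $A$ need not be symmetric. Let (2) hold with $\psi_j=\psi$, and put $s=\cos\frac\pi{p+1}$.

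Let $w_0$ be the grid vector with entries $\sin\frac{i\pi}{p+1}\sin\frac{j\pi}{p+1}$. We consider three splittings.

- For $M=A$, the weight $w=w_0$ gives $\mu_j=4s$ and $\nu_j=0$.
- For line Jacobi, where $M$ is the block diagonal part of $A$, the same weight gives $\mu_j=\nu_j=2s$.
- For Gauss–Seidel in the natural ordering, $w=e+tw_0$ with $t>0$ gives $\mu_j+\nu_j<4$ and $\nu_j\le2+2t$. We apply Corollary 2 with small $t$.

In all three cases, the matrix $K$ of Corollary 1 is an $M$-matrix only if $\omega>\psi+4s$. Table 1 compares this restriction with the new bounds.

**Table 1** Lower bounds on $\omega$ for $p=255$, rounded upwards

| $\psi$ | Required by [6] and (4) | Gauss–Seidel, (20) | Line Jacobi, (12) | $M=A$, (12) |
|---|---|---|---|---|
| $2$ | 6.000 | 4.873 | 4.856 | 3.212 |
| $0.01$ | 4.010 | 2.839 | 2.822 | 0.125 |

For $M=A$ and $\psi=0.01$ we have $\omega_0\approx0.211$. Theorem 3.2 then guarantees a convergence factor of at most $1-2.85\cdot10^{-3}$. For $\Omega=D_A+\Psi$ the corresponding bound is about $1-1.50\cdot10^{-4}$. If $\psi=O(p^{-2})$, the distances of these two bounds from $1$ are of order $p^{-1}$ and $p^{-2}$, respectively.

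*Example 2* The new bound can also be attained by a fixed matrix with $\psi>0$. Let $0<t<1$ and

$$A=\begin{pmatrix}1&t\\-t&1\end{pmatrix},\qquad M=\begin{pmatrix}1&0\\-t&1\end{pmatrix},\qquad\Psi=\operatorname{diag}(0,\psi),$$

and assume (2). For $w=(t,s)^T$ with $t^2<s<1$, we get $\mu_1=s$, $\nu_1=\mu_2=0$ and $\nu_2=t^2/s$. Letting $s\uparrow1$, Theorem 3.1 gives convergence for all $\omega>\psi+t^2$.

At $\omega=\psi+t^2$, take $h=2$, $\varphi(z)=(0,\psi z_2)^T$ and $q=(2\omega-2t,\,-2-2\psi)^T$. Then

$$x^{(k)}=(-2,2)^T+(-1)^k(t,1)^T$$

satisfies (9), so the bound cannot be lowered.

By the proof of Corollary 1, the earlier conditions require $\omega(\omega-\psi)>t^2$. For $t=0.1$ and $\psi=0.01$ they need $\omega>0.105$, whereas Theorem 3.1 needs only $\omega>0.02$.

## 5 Conclusion

Theorem 3.1 replaces the comparison bound $r_j+\mu_j$ on $\omega_j+m_{jj}$ by $\Theta(l_j,r_j,\mu_j)$, which is strictly smaller whenever $\mu_j>0$. It contains both convergence theorems of [6]. On the class $\mathcal C$ with a scalar parameter, the threshold is optimal if $\psi=0$ or $\mu=0$. For $m=a$ and every $\psi$, the parameter $\omega_0$ gives the best asymptotic worst-case iteration count up to an absolute constant. We have not determined the exact convergence threshold of $\mathcal C$ when $\psi$ and $\mu$ are both positive.

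## References

1. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, San Diego (1992)
2. Bai, Z.-Z.: Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. **17**, 917–933 (2010)
3. Kumar, B., Sengar, A.K.S., Deepmala: Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948 (2026)
4. Xia, Z.-C., Li, C.-L.: Modulus-based matrix splitting iteration methods for a class of nonlinear complementarity problem. Appl. Math. Comput. **271**, 34–42 (2015)
5. Huang, N., Ma, C.-F.: The modulus-based matrix splitting algorithms for a class of weakly nonlinear complementarity problems. Numer. Linear Algebra Appl. **23**, 558–569 (2016)
6. Zheng, H.: Improved convergence theorems of modulus-based matrix splitting iteration method for nonlinear complementarity problems of $H$-matrices. Calcolo **54**, 1481–1490 (2017)
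7. Li, R., Yin, J.-F.: On the convergence of modulus-based matrix splitting iteration methods for a class of nonlinear complementarity problems with $H_+$-matrices. J. Comput. Appl. Math. **342**, 202–209 (2018)
8. Fang, X.-M.: Convergence of modulus-based matrix splitting iteration method for a class of nonlinear complementarity problems. Numer. Algorithms **90**, 931–950 (2022)
9. Li, R., Wang, Y., Yin, J.-F.: On the convergence of two-step modulus-based matrix splitting iteration methods for a restricted class of nonlinear complementarity problems with $H_+$-matrices. Numer. Math. Theor. Meth. Appl. **11**, 128–139 (2018)
10. Wu, Y.-J., Yan, G.-L., Yang, A.-L.: Modulus-based synchronous multisplitting iteration methods for a restricted class of nonlinear complementarity problems. Numer. Math. Theor. Meth. Appl. **12**, 709–726 (2019)
11. Sengar, A.K.S., Kumar, B., Deepmala: Solving large-scale sparse linear complementarity problems using a relaxed shifted matrix-splitting modulus-based iteration method. arXiv:2609.11949 (2026)
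12. Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
13. Dong, J.-L., Jiang, M.-Q.: A modified modulus method for symmetric positive-definite linear complementarity problems. Numer. Linear Algebra Appl. **16**, 129–143 (2009)
14. Zames, G.: On the input-output stability of time-varying nonlinear feedback systems, Part I. IEEE Trans. Automat. Control **11**, 228–238 (1966)
15. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
16. Seiler, P., Carrasco, J.: Construction of periodic counterexamples to the discrete-time Kalman conjecture. arXiv:2009.02468 (2020)
17. Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)
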